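# Principal Pseudo-Skeleton Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a real $n\times n$ matrix $A$ lies within $\varepsilon$, in the 2-norm, of a matrix of rank $r$, and that the cosines of the angles between the column and row spaces of the latter have product $\Delta>0$. We ask how well $A$ can be recovered from columns and rows that carry the same indices. With $r+s$ indices we obtain the error $\mathcal O\big(\varepsilon\sqrt{n(r+s+1)/(s+1)}\;\Delta^{-1/(s+1)}\big)$. In the worst case a loss exponential in $r/(s+1)$ is unavoidable, even when all the angles are below an arbitrarily small positive constant. Under any fixed bound $0<\theta<\pi/2$ on the angles, the number of extra indices necessary and sufficient for a polynomial error factor is of order $r/\log r$.

## 1 Introduction

Consider a square matrix $A=U\Sigma V^T$ of rank $r$, where $U,V\in\mathbb R^{n\times r}$ have orthonormal columns. We write $X_K$ for the submatrix formed by the rows of $X$ with indices in $K$. By the Cauchy–Binet formula,

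$$\det U^TV=\sum_{|J|=r}\det U_J\,\det V_J. \tag{1}$$

If the left-hand side is nonzero, then some principal submatrix $\hat A=U_J\Sigma V_J^T$ is nonsingular. Hence $A$ has a skeleton decomposition $C\hat A^{-1}R$ whose columns $C$ and rows $R$ have the same indices.

Now let the rank be only approximately $r$:

$$A=U\Sigma V^T+F,\qquad U^TU=V^TV=I,\qquad \Sigma\in\mathbb R^{r\times r}. \tag{2}$$

Tyrtyshnikov, Goreinov and Zamarashkin [1] showed that some $r$ columns $C$, some $r$ rows $R$ and a suitable $G$ give $\|A-CGR\|_2=\mathcal O(\sqrt{rn}\,\|F\|_2)$. Their proof selects the rows from $U$ and the columns from $V$ independently. But the rows and columns of a square matrix often refer to the same nodes, and one would like to retain a single set of nodes. Does the conclusion drawn from (1) survive the perturbation $F$?

For an index set $K$, let $C$, $R$ and $\hat A$ be the corresponding columns, rows and principal submatrix of $A$. We call $CGR$, with arbitrary $G$, a *principal pseudo-skeleton component of order* $|K|$. Let $\theta_1\le\dots\le\theta_r$ be the principal angles between the ranges of $U$ and $V$, and put

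$$\Delta=|\det U^TV|=\cos\theta_1\cdots\cos\theta_r. \tag{3}$$

For nonsingular $\Sigma$, this is the modulus of the product of the $r$ leading eigenvalues of $A-F$, divided by the product of its $r$ leading singular values.

**Theorem 1.** *Let (2) hold with $\Delta>0$, and let $s\ge0$ be an integer. Then $A$ has a principal pseudo-skeleton component of order at most $r+s$ such that*

$$\|A-CGR\|_F\le 5\sqrt{\frac{r+s+1}{s+1}}\;\Delta^{-1/(s+1)}\,\|F\|_F. \tag{4}$$

*In particular, if $\|F\|_2\le\varepsilon$, then*

$$\|A-CGR\|_2\le 5\varepsilon\sqrt{\frac{n(r+s+1)}{s+1}}\;\Delta^{-1/(s+1)}. \tag{5}$$

Thus exactly $r$ common indices give the order of accuracy of [1] divided by $\Delta$, and $\ln(1/\Delta)$ extra indices reduce this loss to a constant. For $s=0$ the coefficient in (4) is best possible up to an absolute factor, for every $r$ and $\Delta$; the example follows (16) below. An angle close or equal to $\pi/2$ can be discarded at the cost of one index.

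**Corollary 1.** *Let (2) hold, let $0\le l\le\min(r,s)$, and suppose that $\Delta_l=\cos\theta_1\cdots\cos\theta_{r-l}>0$. Then some principal component of order at most $r+s$ satisfies*

$$\|A-CGR\|_F\le 5\sqrt{\frac{r+s+1}{s-l+1}}\;\Delta_l^{-1/(s-l+1)}\,\|F\|_F. \tag{6}$$

Indeed, the pairs $u_i,v_i$ of principal vectors span mutually orthogonal subspaces. For $i>r-l$, adjoin $v_i$ to the range of $U$ and $u_i$ to the range of $V$. The enlarged spaces have equal dimension, at most $r+l$, and their product of cosines is $\Delta_l$. Apply Theorem 1 to them with $s-l$ in place of $s$.

When the rows and columns may be chosen independently, $r$ of each give the Frobenius coefficient $\sqrt{2r+2}$; see [2], [3]. The union of the two index sets then gives a principal component of order $2r$. The closest work known to us on a common index set is [4], which selects the same columns in two matrices. It observes that $2r$ columns can be necessary when the two row spaces are orthogonal, and it obtains estimates in which the number of columns depends on the leverage scores. We know of no earlier estimate of the type (4), or of the lower bounds below.

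As in the second theorem of [1], one can compute $G$ from $\hat A$ alone. This costs a further polynomial factor, but no further power of $\Delta$.

**Theorem 2.** *Let (2) hold with $\Delta>0$ and $\|F\|_2\le\varepsilon$, where $\varepsilon>0$, and let $s\ge0$. There is a set of at most $r+s$ indices for which*

$$\|A-CGR\|_2\le 30\,\varepsilon\,\frac{n(r+s+1)}{s+1}\;\Delta^{-1/(s+1)}, \tag{7}$$

*where $G$ is the pseudo-inverse of $\hat A$ taken after its singular values below $\varepsilon$ have been replaced by zeros.*

If we know only that $\theta_r\le\theta<\pi/2$, the last factor in these estimates can be as large as $(\cos\theta)^{-r/(s+1)}$. One might expect exponential growth to be an artifact of using determinants, at least when the two spaces are close. It is not.

**Theorem 3.** *Let $0<\theta<\pi/2$, $0\le s<r$ and $n\ge2r$. Put*

$$\Lambda=\max\Big\{(\tan\theta)^{\lfloor r/(s+1)\rfloor},\ \tfrac14\,2^{\lfloor r/(q(q+2s))\rfloor}\Big\},\qquad q=2\Big\lceil\frac{128}{\sin^2\theta}\Big\rceil. \tag{8}$$

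*For every $0<\varepsilon\le1/\Lambda$ there is a matrix (2), with $\Sigma=I$, $\|F\|_2=\varepsilon$ and $\theta_r\le\theta$, such that*

$$\|A-CGR\|_2\ge\varepsilon\Lambda/\sqrt2 \tag{9}$$

*for every set of at most $r+s$ indices and every $G$.*

**Corollary 2.** *Fix $0<\theta<\pi/2$ and a sequence of integers $s(r)\ge0$. The following statements are equivalent.*

*(i) There is a polynomial $p$ such that every matrix (2) with $\theta_r\le\theta$ has a principal component of order at most $r+s(r)$ with $\|A-CGR\|_2\le p(n)\|F\|_2$.*

*(ii) There is $c>0$ such that $s(r)+1\ge c\,r/\ln r$ for all $r\ge2$.*

Under (ii) we have $\Delta^{-1/(s+1)}\le(\cos\theta)^{-(\ln r)/c}$ for $r\ge 2$, so (5) gives (i). Conversely, (i) and (9) with $n=2r$ give $r/(q(q+2s))=\mathcal O(\ln r)$ whenever $s<r$. Since $q+2s\le q(s+1)$, this implies (ii).

The bounds also describe the dependence on the angle. As $\theta\to\pi/2$, the bases $\tan\theta$ and $1/\cos\theta$ are asymptotically equal. For $\theta\le\pi/4$ and $\theta^{-2}\le s<r$, the exponential factors in the upper and lower bounds both have the form $\exp(\Theta(\theta^2r/s))$, with absolute constants. A gap remains when $s$ is much smaller than $\theta^{-2}$. For $s=0$ and small $\theta$, we place the exponent only between multiples of $\theta^4r$ and $\theta^2r$.

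Theorems 1 and 2 are existence statements. Their proofs use the volume sampling identities of [5], [6], but average with the geometric mean of the distribution for the rows and that for the columns. Theorem 3 rests on a chain of blocks along which an error is amplified whichever indices are chosen.

**Proof of Theorem 1.** Let $X$ have $n$ rows and rank at least $r$, and let it lie within $\varphi$, in the Frobenius norm, of a matrix of rank $r$. Put

$$g_X(K)=\det X_KX_K^T,\qquad \rho_X(K)=\min_H\|X-HX_K\|_F,\qquad S_l=\sum_{|K|=l}g_X(K).$$

The error $\rho_X(K)$ does not increase when $K$ is enlarged. For a set $J$ of $r$ indices and $a\ge0$, define

$$p_X(J)=\frac{g_X(J)}{S_r},\qquad \rho_X(J,a)=\min_{K\supseteq J,\ |K|\le r+a}\rho_X(K),\qquad \pi_X(J,a)=\prod_{i=0}^{a-1}\rho_X(J,i).$$

We first show that

$$\sum_{|J|=r}p_X(J)\,\pi_X(J,a)^2\le\binom{r+a}{a}\varphi^{2a}. \tag{10}$$

Adding a row multiplies a Gram determinant by the squared distance from that row to the span of the others. Therefore

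$$\sum_{i\notin K}g_X(K\cup\{i\})=g_X(K)\,\rho_X(K)^2 .$$

Using this identity $a$ times, we get

$$g_X(J)\,\pi_X(J,a)^2\le a!\sum_{K\supseteq J,\ |K|=r+a}g_X(K).$$

The sum of the right-hand sides over $J$ is $a!\binom{r+a}{a}S_{r+a}$.

The number $S_l$ is the $l$th elementary symmetric function of the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $XX^T$, and $\sum_{i>r}\lambda_i\le\varphi^2$. In each monomial of $S_{r+a}$ the last $a$ factors have indices greater than $r$. Hence $S_{r+a}\le S_r\varphi^{2a}/a!$, which proves (10).

Now fix $E\in\mathbb R^{n\times n}$, put $\varphi=\|E\|_F$, and for $M>0$ take

$$X=[\,MU,\ E\,],\qquad Y=[\,MV,\ E^T\,],\qquad w(J)=\sqrt{p_X(J)\,p_Y(J)},\qquad B=\sum_Jw(J).$$

By (10) and the Cauchy–Schwarz inequality,

$$\sum_Jw(J)\,\pi_X(J,a)\,\pi_Y(J,b)\le\binom{r+a}{a}^{1/2}\binom{r+b}{b}^{1/2}\varphi^{a+b}. \tag{11}$$

As $M\to\infty$, we have $p_X(J)\to(\det U_J)^2$ and $p_Y(J)\to(\det V_J)^2$. Thus (1) yields

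$$\lim_{M\to\infty}B=\sum_J|\det U_J\det V_J|\ge\Delta. \tag{12}$$

Take $E=F$, and let $K$ attain the minimum

$$\eta=\min_{|K|\le r+s}\max\{\rho_X(K),\rho_Y(K)\}.$$

We claim that for each $J$ there are $a,b\ge0$ with $a+b=s+1$ and

$$\pi_X(J,a)\,\pi_Y(J,b)\ge\eta^{s+1}.$$

Let $a$ be the number of terms of the nonincreasing sequence $\rho_X(J,0),\dots,\rho_X(J,s)$ that are at least $\eta$. If $a=s+1$, take $b=0$. Otherwise $\rho_X(J,a)<\eta$. Then $\rho_Y(J,s-a)\ge\eta$, because the union of the two minimizing sets has at most $r+s$ elements. So all $s-a+1$ factors of $\pi_Y(J,s-a+1)$ are at least $\eta$, and the claim follows.

Multiply by $w(J)$, sum over $J$, and apply (11). This gives

$$B\,\eta^{s+1}\le\varphi^{s+1}\sum_{a+b=s+1}\binom{r+a}{a}^{1/2}\binom{r+b}{b}^{1/2}\le\varphi^{s+1}\sqrt{(s+2)\binom{2r+s+2}{s+1}}.$$

The last step uses the Cauchy–Schwarz inequality and the square of the series $\sum_a\binom{r+a}{a}z^a=(1-z)^{-r-1}$. Since $s+2\le2^{s+1}$ and $\binom Nl\le(eN/l)^l$, we obtain

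$$\eta^2\le4e\,\frac{r+s+1}{s+1}\,B^{-2/(s+1)}\,\|F\|_F^2.$$

To return to $A$, observe that

$$A=X\begin{bmatrix}M^{-1}\Sigma V^T\\ I\end{bmatrix},\qquad A^T=Y\begin{bmatrix}M^{-1}\Sigma^TU^T\\ I\end{bmatrix}.$$

Hence both $\|A-AR^+R\|_F^2$ and $\|A-CC^+A\|_F^2$ are at most $(1+M^{-2}\|\Sigma\|_2^2)\,\eta^2$. With $G=C^+AR^+$, the two terms in

$$A-CGR=(I-CC^+)A+CC^+A(I-R^+R)$$

are orthogonal, so $\|A-CGR\|_F^2\le2(1+M^{-2}\|\Sigma\|_2^2)\,\eta^2$. As $8e<25$, relation (12) gives (4) for sufficiently large $M$. Estimate (5) follows from $\|F\|_F\le\sqrt n\,\|F\|_2$. $\square$

**Proof of Theorem 2.** Put

$$\mu(U,K)=\min_{\|x\|_2=1}\|U_Kx\|_2\le1 .$$

We begin with an inequality that will also serve for Theorem 3. Suppose that $|K|<n$ and $XX^T\succeq\gamma^2UU^T+\delta^2(I-UU^T)$, where $\gamma,\delta>0$. Then, for every $H$,

$$\|X-HX_K\|_2\ge\big(\gamma^{-2}+\delta^{-2}\mu(U,K)^2\big)^{-1/2}. \tag{13}$$

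To prove it, write $\mu=\mu(U,K)$. There is a unit vector $y$ with $y_K=0$ and $\|(I-UU^T)y\|_2\le\mu$. This is clear if $\mu=1$. If $\mu<1$, take a unit vector $u$ in the range of $U$ with $\|u_K\|_2=\mu$, replace its entries in $K$ by zeros, and normalize. The resulting $y$ satisfies $y^Tu=\sqrt{1-\mu^2}$, as required. For $x=X^+y$ we have

$$(X-HX_K)x=y,\qquad \|x\|_2^2=y^T(XX^T)^{-1}y\le\gamma^{-2}+\delta^{-2}\mu^2 ,$$

and (13) follows.

If $r+s\ge n$, taking all the indices gives an error of at most $\varepsilon$. So let $r+s<n$. Use the matrices $X,Y$ of the preceding proof with $E=I$ and $\varphi=\sqrt n$, and put

$$\zeta=\min_{|K|\le r+s}\rho_X(K)\,\rho_Y(K).$$

Taking unions as before shows that $\zeta\le\rho_X(J,a)\,\rho_Y(J,s-a)$ for every $J$ and $a=0,\dots,s$. Multiplying these inequalities and using (11) with $a=b=s+1$, we get

$$B\,\zeta^{s+1}\le\binom{r+s+1}{s+1}n^{s+1}.$$

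Some set $K$ attains $\zeta$ for arbitrarily large $M$. For this set, write $\mu=\mu(U,K)$ and $\nu=\mu(V,K)$. Apply (13) to $X$ and to $Y$, with $\gamma=M$ and $\delta=1$, and let $M\to\infty$. By (12), both $\mu$ and $\nu$ are positive, and

$$\frac1{\mu\nu}\le e\,\frac{n(r+s+1)}{s+1}\,\Delta^{-1/(s+1)}. \tag{14}$$

The rest is the usual analysis of a truncated pseudo-inverse; compare [1], [7]. Let $F_C$, $F_R$, $\hat F$ be the submatrices of $F$ in the positions of $C$, $R$, $\hat A$. Put

$$P=UU_K^+,\qquad Q=(VV_K^+)^T,\qquad D_C=F_C-P\hat F,\qquad D_R=F_R-\hat FQ.$$

Then $A=P(\hat A-\hat F)Q+F$, $C=P\hat A+D_C$ and $R=\hat AQ+D_R$. Consequently,

$$A-CGR=F-P\hat FQ+P(\hat A-\hat AG\hat A)Q-P\hat AGD_R-D_CG\hat AQ-D_CGD_R. \tag{15}$$

Here $\|P\|_2=1/\mu$, $\|Q\|_2=1/\nu$, $\|D_C\|_2\le2\varepsilon/\mu$ and $\|D_R\|_2\le2\varepsilon/\nu$. The choice of $G$ gives

$$\|G\|_2\le1/\varepsilon,\qquad \|\hat AG\|_2\le1,\qquad\|G\hat A\|_2\le1,\qquad\|\hat A-\hat AG\hat A\|_2\le\varepsilon.$$

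The norm of (15) is therefore at most $(1+1+1+2+2+4)\,\varepsilon/(\mu\nu)$. Since $11e<30$, estimate (7) follows from (14). $\square$

**Proof of Theorem 3.** Given $U$ and $V$, complete them to orthogonal matrices $[U,U_\perp]$ and $[V,V_\perp]$, and set

$$A=UV^T+\varepsilon\,U_\perp V_\perp^T .$$

Apply (13) to $A$ and to $A^T$, with $\gamma=1$ and $\delta=\varepsilon$. For every $K$ with $|K|<n$ and every $G$, we obtain

$$\|A-CGR\|_2\ge\frac{\varepsilon}{\sqrt{\varepsilon^2+m(K)^2}},\qquad m(K)=\min\{\mu(U,K),\mu(V,K)\}. \tag{16}$$

This already shows the sharpness of (4) for $s=0$. Take $n=r+1$, and let the ranges of $U$ and $V$ be the hyperplanes with unit normals

$$z=\big(\Delta/\sqrt r,\dots,\Delta/\sqrt r,\ \sqrt{1-\Delta^2}\,\big)^T,\qquad z'=\big(1/\sqrt r,\dots,1/\sqrt r,\ 0\big)^T .$$

Then $|\det U^TV|=z^Tz'=\Delta$ and $\|F\|_F=\varepsilon$. If $K$ omits the index $i$, then $m(K)\le\min(z_i,z_i')\le\Delta/\sqrt r$. Letting $\varepsilon\to0$ in (16), we see that no coefficient smaller than $\sqrt r/\Delta$ is possible.

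We return to the theorem. By (16), it suffices to find $U,V$ with $\theta_r\le\theta$ such that $m(K)\le1/\Lambda$ whenever $|K|\le r+s$.

*The chain.* Choose an integer $k$ with $s<k\le r$, and put $L=\lfloor r/k\rfloor-1$. Let $[W_a,W_a']$, $a=1,\dots,L$, be orthogonal matrices of order $2k$, each split into two groups of $k$ columns. For $x=(x_0,\dots,x_L)$ with $x_a\in\mathbb R^k$, define

$$Vx=(x_0,\ W_1x_1,\ \dots,\ W_Lx_L,\ 0),\qquad V'x=(0,\ W_1'x_0,\ \dots,\ W_L'x_{L-1},\ x_L),$$

$$U=V\cos\theta+V'\sin\theta .$$

The rows are grouped in layers $0,1,\dots,L+1$, of sizes $k,2k,\dots,2k,k$. The matrix $[V,V']$ is orthogonal, so $U^TU=I$ and $U^TV=I\cos\theta$. To reach the size $n\times r$, take the direct sum of each of $U$ and $V$ with an identity matrix of order $r-k(L+1)$, and append zero rows. All the angles now equal $\theta$ or $0$.

Let $|K|\le r+s$. If $\operatorname{rank}V_K<r$, then $m(K)=0$. Otherwise $K$ contains layer $0$ and all rows of the added identity matrix. It also contains, in each layer $a=1,\dots,L$, a set $J_a$ of $k$ rows with $(W_a)_{J_a}$ nonsingular. These account for $r$ elements of $K$, leaving at most $s$ others. Put

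$$T_a=\big((W_a)_{J_a}\big)^{-1}(W_a')_{J_a},\qquad x_a=-\tan\theta\;T_ax_{a-1},$$

and set the added coordinates of $x$ to zero. Then $x$ depends linearly on $x_0$, and $Ux$ vanishes on every $J_a$.

Requiring $Ux$ to vanish at the other elements of $K$ imposes at most $s$ linear conditions on $x_0$. By the Courant–Fischer theorem, some unit vector $x_0$ satisfies these conditions and has $\|T_L\cdots T_1x_0\|_2\ge\sigma_{s+1}(T_L\cdots T_1)$. For this vector $\|U_Kx\|_2=\cos\theta$ and $\|x\|_2\ge\|x_L\|_2$. Hence

$$m(K)\le\frac{\cos\theta}{(\tan\theta)^L\,\sigma_{s+1}(T_L\cdots T_1)}. \tag{17}$$

For $L=0$ the product is understood as the identity.

*The first bound in (8).* Take $k=s+1$ and

$$W_a=\frac1{\sqrt2}\begin{bmatrix}I\\ I\end{bmatrix},\qquad W_a'=\frac1{\sqrt2}\begin{bmatrix}I\\ -I\end{bmatrix}.$$

Each $T_a$ is diagonal with entries $\pm1$. Thus (17) gives $m(K)\le(\tan\theta)^{-(L+1)}$, and $L+1=\lfloor r/(s+1)\rfloor$.

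*The second bound in (8).* Put $j=q+2s$, $h=j/2$ and $k=qj$. Note that $h$ is an integer, $h\ge s$, $q\ge256$ and $k\le j^2$. If $r<2k$, the bound is less than $1$ and any $U=V$ will do. So assume $L\ge1$. We shall find blocks such that

$$\sigma_{s+1}(T_L\cdots T_1)\ge\frac12\Big(\frac{\sqrt q}{8}\Big)^L\quad\text{for all }J_1,\dots,J_L. \tag{18}$$

Since $\sqrt q\,\tan\theta\ge16$, inequalities (17) and (18) give $m(K)\le2^{1-L}=4\cdot2^{-\lfloor r/k\rfloor}$, which is the required bound.

Choose the orthogonal matrices $[W_a,W_a']$ independently from the Haar distribution, and fix $J_1,\dots,J_L$. The matrix $T_a$ depends only on the span of the selected rows, which is a uniformly distributed $k$-dimensional subspace of $\mathbb R^{2k}$. Therefore $T_a$ is distributed as $\Gamma_1^{-1}\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent standard Gaussian matrices of order $k$. In particular, $T_a$ is almost surely defined and nonsingular.

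For a nonsingular matrix $P$ of order $k$, let $d_i(P)>0$ be the diagonal entries of the triangular factor in its QR decomposition, and put

$$D(P)=d_{j+1}(P)\cdots d_{2j}(P).$$

If $Q$ is the orthogonal factor of $P$, then $d_i(TP)=d_i(TQ)\,d_i(P)$. Suppose that $T$ is independent of $P$ and that its distribution is invariant under orthogonal multiplication on the right. It follows that

$$\mathbb E\,D(TP)^{-j}=\mathbb E\,D(T)^{-j}\;\mathbb E\,D(P)^{-j}.$$

This device is standard in the computation of Lyapunov exponents [8]. It applies both to Gaussian factors and to their inverses.

For a Gaussian $\Gamma$, the variables $d_i(\Gamma)^2$ are independent with distributions $\chi^2_{k-i+1}$. Orthogonalizing the rows of $\Gamma$ from the last to the first shows that the variables $d_i(\Gamma^{-1})^{-2}$ are independent with distributions $\chi^2_i$. For $j<i\le2j$,

$$\mathbb E\,(\chi_i^2)^h=\prod_{l=0}^{h-1}(i+2l)\le(3j)^h,\qquad \mathbb E\,(\chi^2_{k-i+1})^{-h}=\prod_{l=1}^{h}\frac1{k-i+1-2l}\le(k-3j)^{-h}.$$

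As $3j/(k-3j)=3/(q-3)\le4/q$, we conclude that

$$\mathbb E\,D(T_L\cdots T_1)^{-j}\le(4/q)^{hjL}=\big(2/\sqrt q\,\big)^{j^2L}. \tag{19}$$

Next we compare $D$ with $\sigma_{s+1}$. We claim that, for a fixed nonsingular $P$ and a Haar distributed orthogonal $Q$,

$$\mathbb E\,D(PQ)^{-j}\ge\big(2\sigma_{s+1}(P)\big)^{-j^2}. \tag{20}$$

We use Theorem 10.5 of [9], with target rank and oversampling both equal to $h\ge2$. It states that if $\Omega$ is a standard Gaussian $k\times2h$ matrix, $2h\le k$, and $\Pi$ is the orthogonal projector onto the range of $P\Omega$, then

$$\mathbb E\,\|(I-\Pi)P\|_F\le\Big(1+\frac h{h-1}\Big)^{1/2}\Big(\sum_{i>h}\sigma_i(P)^2\Big)^{1/2}.$$

The right-hand side is at most $\sqrt{3k}\,\sigma_{s+1}(P)$. The span of the first $j=2h$ columns of $PQ$ has the same distribution as the range of $P\Omega$, so we may take $\Pi$ to be the projector onto this span.

The first $j$ columns of $(I-\Pi)PQ$ vanish. The lengths of the other $k-j$ columns are identically distributed, and their sum is at most $\sqrt{k-j}\,\|(I-\Pi)P\|_F$. For $i>j$, the length of column $i$ is at least $d_i(PQ)$. Hence

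$$\mathbb E\,d_i(PQ)\le\sqrt{\frac{3k}{k-j}}\;\sigma_{s+1}(P)\le2\sigma_{s+1}(P),\qquad i>j .$$

The arithmetic–geometric mean inequality gives $\mathbb E\,D(PQ)^{1/j}\le2\sigma_{s+1}(P)$. Jensen's inequality for $t\mapsto t^{-j^2}$ now proves (20).

The distribution of $T_L\cdots T_1$ is unchanged by multiplication on the right by an independent Haar matrix $Q$. So (19) and (20) imply

$$\mathbb E\,\big(2\sigma_{s+1}(T_L\cdots T_1)\big)^{-j^2}\le\big(2/\sqrt q\,\big)^{j^2L}.$$

There are $\binom{2k}{k}^L\le4^{kL}\le4^{j^2L}$ choices of $J_1,\dots,J_L$. Summing over them, we find that some realization of the blocks satisfies

$$\sum_{J_1,\dots,J_L}\big(2\sigma_{s+1}(T_L\cdots T_1)\big)^{-j^2}\le\big(8/\sqrt q\,\big)^{j^2L}.$$

Each term of the sum obeys the same bound, and this is (18). $\square$
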